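# Single-Sweep Optimization for Potts Energy with Bounded Weights: A Constant Factor in Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

One iteration of the expansion algorithm, or of hierarchical fusion, reads the unary terms of each of the $k$ labels once and does not need to store them all. For Potts energy, the resulting approximation factors are $O(k)$ and $O(\log k)$. We ask whether a factor that grows with $k$ is the price of reading each label once. If the ratio between edge weights is bounded, it is not. We give a deterministic algorithm that sweeps over the labels once, in any order, using a number of memory words that is linear in the size of the image graph and independent of $k$. Its factor is $4+\varepsilon$ in polynomial time, and $3+\varepsilon$ with unlimited time. For arbitrary weights, we get the same factors with two sweeps and $O(\log k)$ extra words per pixel. In the other direction, a single sweep with any fixed factor below 2 needs $nk/\mathrm{polylog}\,k$ bits for $n$ pixels, even on grids with unit weights.

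## 1. Introduction

Potts energy can be minimized within a factor of 2, by linear programming [8] or by running the expansion algorithm to convergence [2]. Both methods return to the unary terms many times. With $n$ pixels and $k$ labels, these terms form a cost volume of $nk$ numbers, which has to be stored or repeatedly recomputed. This expense has motivated practical methods that restrict the labels considered at each pixel [12, 13].

Veksler [14] studied what can be guaranteed after one iteration over the labels. She proved a factor of $O(k)$ for expansion and $O(\log k)$ for hierarchical fusion, and noted that the better factor takes more memory. Both algorithms can be run so that they see each label once. We call this a *sweep*. Expansion then holds one labeling in memory, and hierarchical fusion holds about $\log k$ labelings. To our knowledge, it has not been asked what an arbitrary algorithm can achieve in one sweep with little memory.

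We prove three results, for nonnegative unary terms and any fixed $\varepsilon>0$. Let $m$ be the number of edges, and let $W$ be the total edge weight divided by the smallest edge weight.

1. One sweep and $O(W)$ words give a factor of $4+\varepsilon$ in polynomial time, and $3+\varepsilon$ with unlimited time (Theorem 1). On a grid with a bounded ratio between weights, such as the constant weights in the experiments of [14], this is $O(n)$ words.
2. For arbitrary weights, two sweeps and $O(m+n\log k)$ words give the same factors (Theorem 2).
3. One sweep with a factor of $2-\varepsilon$ needs $nk/\mathrm{polylog}\,k$ bits, even for randomized algorithms with unlimited time on unit-weight grids (Theorem 3).

Thus for bounded weight ratio we replace the $O(\log k)$ factor of [14] by a constant, while using asymptotically less memory. Going below 2 takes nearly as much memory as the whole cost volume.

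The algorithm rests on the following observation. Right after an expansion on a label $\alpha$, the current labeling competes well with $\alpha$ on every region. One sweep does badly only because later moves destroy this property. We therefore keep *all* intermediate labelings and fuse them at the end. If each move has to pay for its own description, this entire history fits in linear memory.

The sweep solves one max-flow problem per label. The final stage solves further max-flow problems, but only on the stored data. Our results are theoretical, and we report no experiments.

## 2. Related Work

### 2.1. Potts Energy

Let $(P,E)$ be a graph with $n$ pixels and $m$ edges, and let the labels be $1,\dots,k$, with $k\ge2$. Potts energy is

$$f(x)=\underbrace{\sum_{p\in P}f_p(x_p)}_{U_f(x)}+\underbrace{\sum_{\{p,q\}\in E}w_{pq}\,[x_p\ne x_q]}_{B(x)},$$

where the unary terms are finite and nonnegative. An edge is *cut* if its ends have different labels. Edges of weight zero can be deleted, and components can be handled separately. We therefore assume that the graph is connected, $n\ge 2$, and the energy is scaled so that the smallest weight is 1. Then $W=\sum w_{pq}\ge m\ge n-1$.

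For disjoint pixel sets, $w(S,T)$ is the weight of the edges between them, and $\delta(S)=w(S,P\setminus S)$. For a vector $y$ indexed by pixels, $y(S)=\sum_{p\in S}y_p$. We fix an optimal labeling $x^*$ and write $f^*=f(x^*)$, $U^*=U_f(x^*)$ and $B^*=B(x^*)$. Its regions $P^\alpha=\{p: x^*_p=\alpha\}$ satisfy

$$\sum_\alpha\delta(P^\alpha)=2B^*.\tag{1}$$

In a sweep, the algorithm knows the weighted graph and receives the vectors $(f_p(\alpha))_{p\in P}$ for $\alpha=1,\dots,k$ in turn. It knows about earlier vectors only what it has stored. A memory word holds one index or one numerical value, such as a cost or an energy.

### 2.2. Expansion Algorithm

An $\alpha$-expansion switches a set of pixels to the label $\alpha$. The best one is found with one max-flow [2]. We need the standard approximate form of the bound in [2], and include its proof.

**Lemma 1.** *Let $h$ be a Potts energy with $N$ labels. If no expansion lowers $h(z)$ by more than $\varepsilon h(z)/N$, then every labeling $z'$ satisfies*
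$$(1-\varepsilon)h(z)\le U_h(z')+2B(z').$$

*Proof.* For a label $a$, switch the set $S=\{p:z'_p=a\}$ to $a$. This removes all terms of $h(z)$ that involve a pixel of $S$. It adds at most $\sum_{p\in S}h_p(a)+\delta(S)$. Every term of $h(z)$ is removed for at least one $a$. Summing the changes over $a$ gives $-\varepsilon h(z)\le U_h(z')+2B(z')-h(z)$. □

### 2.3. Hierarchical Fusion Algorithm

A fusion move chooses at each pixel between two given labelings [10]. Hierarchical fusion [9, 5] puts the constant labelings at the leaves of a tree and fuses upward. For a balanced binary tree, the result is within a factor of

$$R=2\lceil\log_2k\rceil\tag{2}$$

of the optimum [14, Theorem 1]. If the tree is evaluated depth first, as in the method of Bentley and Saxe [1], this takes one sweep and $O(m+n\log k)$ words. Wider trees have smaller height, but constant height requires holding $k^{\Omega(1)}$ labelings.

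The logarithmic loss already occurs for two pixels $p,q$ joined by an edge of weight 1. Let $k$ be a power of two, and for this example number the labels from 0. Set $f_q(i)=2(k-1-i)$, and let $f_p(i)$ be half the number of ones in the binary expansion of $i$. By induction, each node of the tree gives both pixels its largest label. Indeed, $q$ strongly prefers that label, and $p$ pays $1/2$ to follow $q$ instead of 1 to separate. The final energy is $\frac12\log_2k$, whereas $f^*\le1$. With $f_p(i)=i/2$, one sweep of expansion similarly ends at energy $(k-1)/2$.

### 2.4. Streaming Algorithms

Potts minimization can be viewed as covering the image by labeled regions, each paying for its unary terms and its boundary [3]. For general set cover, the best factor achievable in a fixed number $s$ of passes and near-linear memory is of order $n^{1/(s+1)}$ [6, 4]. A constant factor must therefore use the structure of cuts.

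We borrow three ideas from this literature. Accepting an item only when it wins by a multiplicative margin is used for matching in [7]. Keeping the accepted items and resolving their conflicts at the end is used in [11]. Ending a hard input with the complement of an earlier set is used in the lower bounds of [4].

## 3. Single-Sweep Optimization

We first describe the sweep and the fusion of its history for a general Potts energy $g$ with weights $w$. We then choose $g$ so that the history is short. Throughout this section, $0<\varepsilon\le1/2$.

### 3.1. Our Sweep and Its History

The sweep starts from a labeling $x^0$ and produces $x^1,\dots,x^k$. We divide the energy of $x^t$ into pixel *shares*

$$y^t_p=g_p(x^t_p)+\tfrac12\sum_{q:\{p,q\}\in E}w_{pq}[x^t_p\ne x^t_q],$$

so that $y^t(P)=g(x^t)$. For a label $\alpha$ and a set $S$, let

$$g_\alpha(S)=\sum_{p\in S}g_p(\alpha),\qquad c_\alpha(S)=g_\alpha(S)+\delta(S).$$

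**Algorithm 1: LAZY SWEEP**

For each $\alpha=1,\dots,k$:

1. Let $T_\alpha$ maximize $y^{\alpha-1}(T)-(1+\varepsilon)c_\alpha(T)$ over $T\subseteq P$. Take $T_\alpha=\emptyset$ if the maximum is 0.
2. Obtain $x^\alpha$ from $x^{\alpha-1}$ by switching $T_\alpha$ to $\alpha$.
3. If $T_\alpha\ne\emptyset$, store a *record* of $\alpha$, $T_\alpha$, and the values $g_p(\alpha)$ on $T_\alpha$.

Step 1 is a minimum cut problem. Let $\mathcal H=\{0\}\cup\{\alpha:T_\alpha\ne\emptyset\}$ and $N=|\mathcal H|$. Any $x^t$ and $y^t$ can be rebuilt in $O(m)$ words of working memory, by replaying the records on $x^0$ and its unary terms.

We now treat the moments of the sweep as labels. For $z\in\mathcal H^P$, define a new Potts energy and a labeling of the image:

$$h(z)=\sum_p y^{z_p}_p+B(z),\qquad x(z)_p=x^{z_p}_p.$$

**Algorithm 2: HISTORY FUSION**

1. Set $z_p:=\max\mathcal H$ for all $p$.
2. While some expansion lowers $h(z)$ by more than $\varepsilon h(z)/N$, apply it.
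3. Return $x(z)$.

### 3.2. Our Algorithm

The total cost of the recorded sets will be bounded in terms of the initial energy. To turn this into a memory bound, we need a cheap initial labeling, and records whose length is proportional to their cost.

For the initial labeling, we add a *blank* label 0 with $f_p(0)=g_p(0)=\frac12\delta(\{p\})$. The all-blank labeling has energy $W$.

To shorten the records, we round the unary terms by error diffusion. List the pixels as $p_1,\dots,p_n$ in depth-first preorder of a spanning tree. When a label $\alpha\ge1$ arrives, let $\sigma_i=\sum_{j\le i}f_{p_j}(\alpha)$, with $\sigma_0=0$, and set

$$g_{p_i}(\alpha)=\varepsilon\big(\lfloor\sigma_i/\varepsilon\rfloor-\lfloor\sigma_{i-1}/\varepsilon\rfloor\big).\tag{3}$$

These values are nonnegative multiples of $\varepsilon$. A record lists only $\alpha$, one pixel of $T_\alpha$, the edges leaving $T_\alpha$, and the nonzero values of $g_p(\alpha)$ on $T_\alpha$ with their positions. Since the graph is connected, this determines $T_\alpha$.

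**Algorithm 3: OUR SINGLE-SWEEP ALGORITHM**

1. Run Alg. 1 with the terms (3), starting from the all-blank labeling. During the sweep, also keep the best constant labeling and the cheapest label of each pixel. Both are chosen among $1,\dots,k$ according to $f$.
2. If the best constant labeling has energy at most 1, return it.
3. Let $x$ be the output of Alg. 2.
4. Give every blank pixel of $x$ its cheapest label, and return the result $\hat x$.

### 3.3. Optimality Bounds

The first two lemmas hold for any nonnegative unary terms $g$ and any $x^0$.

**Lemma 2.** *Alg. 1 has the following properties.*

*(a) For every label $\alpha\in\{1,\dots,k\}$ and every $S\subseteq P$, we have $y^\alpha(S)\le(1+\varepsilon)c_\alpha(S)$.*

*(b) The energy $g(x^\alpha)$ is nonincreasing, and $\sum_\alpha c_\alpha(T_\alpha)\le g(x^0)/\varepsilon$.*

*Proof.* Write $T=T_\alpha$ and $y=y^{\alpha-1}$.

(a) Let $I=S\cap T$, $C=S\setminus T$ and $Z=P\setminus(S\cup T)$. The set $T$ is at least as good as $T\cup C$ in step 1. Since $\delta(T\cup C)-\delta(T)=w(C,Z)-w(C,T)$, we get

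$$y(C)\le(1+\varepsilon)\big(g_\alpha(C)+w(C,Z)-w(C,T)\big).\tag{4}$$

After the move, no edge inside $T$ is cut, and the labels outside $T$ are unchanged. Therefore

$$\begin{aligned}y^\alpha(I)&\le g_\alpha(I)+\tfrac12w(I,C)+\tfrac12w(I,Z),\\ y^\alpha(C)&\le y(C)+\tfrac12w(C,T).\end{aligned}$$

Add these inequalities and substitute Eq. 4. As $w(I,C)\le w(C,T)$, the negative term of Eq. 4 absorbs $\frac12w(I,C)+\frac12w(C,T)$. What remains is at most $(1+\varepsilon)(g_\alpha(S)+w(S,Z))$, and $w(S,Z)\le\delta(S)$.

(b) Comparing $T$ with the empty set gives $y(T)\ge(1+\varepsilon)c_\alpha(T)$. Hence

$$g(x^\alpha)\le y(P\setminus T)+g_\alpha(T)+\delta(T)\le g(x^{\alpha-1})-\varepsilon c_\alpha(T).$$

Sum over $\alpha$ and use $g(x^k)\ge0$. □

**Lemma 3.** *The output $x$ of Alg. 2 satisfies*
$$g(x)\le\frac{1+\varepsilon}{1-\varepsilon}\big(U_g(x^*)+4B^*\big).$$
*If instead $z$ minimizes $h$, then $g(x(z))\le(1+\varepsilon)(U_g(x^*)+3B^*)$.*

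*Proof.* First, $g(x(z))\le h(z)$ for every $z$. The shares include all unary terms of $x(z)$. An edge with $z_p\ne z_q$ is paid for by $B(z)$. An edge with $z_p=z_q=t$ is cut only if it is cut in $x^t$, and then $y^t_p$ and $y^t_q$ each contain half of its weight.

Let $t(\alpha)$ be the largest element of $\mathcal H$ not exceeding $\alpha$, so that $y^{t(\alpha)}=y^\alpha$. Define $z^*_p=t(x^*_p)$. Then $B(z^*)\le B^*$. By Lemma 2(a) and Eq. 1,

$$U_h(z^*)=\sum_\alpha y^\alpha(P^\alpha)\le(1+\varepsilon)\big(U_g(x^*)+2B^*\big).$$

The first claim follows from Lemma 1 with $z'=z^*$. The second follows from $\min h\le h(z^*)$. □

Rounding may change every unary term by almost $\varepsilon$. However, the errors cancel inside regions.

**Lemma 4.** *For the terms (3), every labeling $x$, with or without blanks, satisfies $|g(x)-f(x)|\le\varepsilon(1+2B(x))$.*

*Proof.* If $p_i$ and $p_{i+1}$ have different labels, the tree path between them contains a cut edge. Each tree edge lies on at most two of these paths and has weight at least 1. So the list $p_1,\dots,p_n$ splits into at most $1+2B(x)$ runs of constant label. On a blank run there is no error. On any other run Eq. 3 telescopes, and the total error is less than $\varepsilon$ in absolute value. □

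**Theorem 1.** *Alg. 3 is deterministic, makes one sweep, uses $O(W/\varepsilon^2)$ words, and runs in time polynomial in the input size and $1/\varepsilon$. Its output is within a factor of $4+O(\varepsilon)$ of the optimum. If Alg. 2 is replaced by exhaustive minimization of $h$, the factor is $3+O(\varepsilon)$ with the same memory.*

*Proof.* We begin with memory. A record has at most $\delta(T_\alpha)$ edges and at most $g_\alpha(T_\alpha)/\varepsilon$ nonzero values. If $c_\alpha(T_\alpha)>0$, then $c_\alpha(T_\alpha)\ge\varepsilon$, so the record takes $O(c_\alpha(T_\alpha)/\varepsilon)$ words. A record of cost zero has $T_\alpha=P$ and brings the energy to zero, so it is the last one. By Lemma 2(b) and $g(x^0)=W$, all records together take $O(W/\varepsilon^2)$ words. Everything else, including replaying records, computing max-flows and enumerating $z$, takes $O(m)$ words.

For the running time, Alg. 2 starts with $h\le W$, and every positive value of $h$ is at least $\varepsilon$. It therefore makes $O((N/\varepsilon)\log(W/\varepsilon))$ moves. Each is found with at most $N\le k+1$ max-flows.

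We now bound the energy. Every nonconstant labeling has energy at least 1. So a labeling returned in step 2 is optimal, and otherwise $f^*\ge1$. In the latter case Lemma 4 gives

$$U_g(x^*)\le U^*+3\varepsilon f^*,\qquad f(x)\le(1+2\varepsilon)g(x)+\varepsilon f^*.\tag{5}$$

Step 4 can create new cuts only between two blank pixels. The removed blank terms pay for all such edges. The new unary terms sum to at most $U^*$. Thus $f(\hat x)\le f(x)+U^*$. Combining this with Eq. 5 and Lemma 3,

$$\begin{aligned}f(\hat x)&\le U^*+\varepsilon f^*+\frac{(1+2\varepsilon)(1+\varepsilon)}{1-\varepsilon}\big(U^*+4B^*+3\varepsilon f^*\big)\\&\le2U^*+4B^*+O(\varepsilon)f^*.\end{aligned}$$

With exhaustive minimization, $4B^*$ is replaced by $3B^*$. □

The energy bound needs only that each label has some stored labeling satisfying Lemma 2(a). The labels can therefore be split among processors that sweep independently, with their histories pooled for Alg. 2. Each processor sends $O(W/\varepsilon^2)$ words, and the factor does not depend on the number of processors.

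### 3.4. Two Sweeps for Arbitrary Weights

If the weights vary widely, $W$ can be much larger than $m$. A preliminary sweep removes this dependence by supplying a better initial labeling.

**Theorem 2.** *For arbitrary nonnegative weights, two sweeps and $O(m+n\varepsilon^{-2}\log k)$ words suffice for a deterministic factor of $4+O(\varepsilon)$ in polynomial time, and $3+O(\varepsilon)$ with unlimited time.*

*Proof.* In the first sweep, run hierarchical fusion depth first. By Eq. 2, it returns $x^0$ with $f(x^0)\le Rf^*$. If $f(x^0)=0$, we are done. Otherwise set

$$\lambda=\frac{\varepsilon f(x^0)}{Rn},\qquad g_p(\alpha)=f_p(\alpha)+\lambda.$$

In the second sweep, run Alg. 1 from $x^0$, without rounding or blanks. Let each record list all pixels of $T_\alpha$ with their costs. Since $c_\alpha(T)\ge\lambda|T|$, Lemma 2(b) gives

$$\sum_\alpha|T_\alpha|\le\frac{f(x^0)+\lambda n}{\varepsilon\lambda}=\frac{Rn}{\varepsilon^2}+\frac n\varepsilon.$$

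Then run Alg. 2, or minimize $h$ exactly. We have $f\le g$ and $U_g(x^*)\le U^*+\varepsilon f^*$, so Lemma 3 gives both factors. During Alg. 2, $h$ stays between $\lambda n$ and $(1+R/\varepsilon)\lambda n$, so the number of moves is polynomial. □

## 4. Memory Lower Bound

We now show that the optimum cannot be preserved much better in one sweep. The bound needs no complexity assumption.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $\gamma$ with the following property. For every $k\ge5$, there are arbitrarily large 4-connected grids with unit weights on which any single-sweep algorithm needs at least $nk/(\log_2k)^\gamma$ bits, if on every input it returns, with probability at least $1/2$, a labeling within a factor of $2-\varepsilon$ of the optimum.*

*Proof.* We construct many shapes of almost equal boundary length. Covering any one of them by the others costs nearly that length again. The last label selects a shape, and the algorithm must remember which label carried it.

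**Parameters.** Let

$$\kappa=\lfloor(k-1)/2\rfloor,\quad\tau=\lceil14/\varepsilon\rceil,\quad D=\lceil\tau\ln\tau\rceil,\quad L=\tau D,\quad\ell=\lceil6\tau\ln\kappa\rceil,\quad b=\tau\ell.$$

There are sets $K_1,\dots,K_\kappa\subseteq\{0,\dots,b-1\}$ of size $\ell$ such that

$$|K_i\setminus K_j|\ge\frac b\tau\Big(1-\frac2\tau\Big)\qquad(i\ne j).\tag{6}$$

To see this, split the ground set into $\ell$ blocks of size $\tau$, and let each $K_i$ take an independent uniform element of each block. By the Chernoff bound, $|K_i\cap K_j|\ge2\ell/\tau$ has probability at most $e^{-\ell/(3\tau)}\le\kappa^{-2}$. There are fewer than $\kappa^2$ pairs.

**Shapes.** Put $s_d=(bL)^{D-d}$ for $0\le d\le D$. A *tile* is a rectangle of width $\omega=2\tau s_0$. From top to bottom, it consists of bands $0,\dots,D$ of heights $s_0,\dots,s_D$, followed by one extra row. Its height is at most $2s_0=\omega/\tau$.

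For a column $u\in\{0,\dots,\omega-1\}$ and $d<D$, define

$$a_d(u)=\lfloor ub/s_d\rfloor\bmod b.$$

These are distinct digits in a mixed-radix expansion of $u$. They are therefore independent and uniform for a uniformly random column.

The shape $A_j$ contains a pixel in band $d$ and column $u$ exactly when $a_e(u)\notin K_j$ for all $e<d$. It contains all of band 0 and none of the extra row, and it meets each column in a top segment. So its boundary in the tile has exactly $\omega$ vertical edges. In band $d\ge1$, membership is constant on aligned intervals of $Ls_d$ columns. That band thus contributes at most $s_d\cdot\omega/(Ls_d)=\omega/L$ horizontal edges. In total, the boundary of $A_j$ in the tile has at most $\omega(1+1/\tau)$ edges.

**Inputs.** The image consists of $r\ge32/\varepsilon$ tiles placed side by side. An input is specified by a matrix $X\in\{0,1\}^{r\times\kappa}$ and an index $j\in\{1,\dots,\kappa\}$. A label costs 0 where it is *allowed* and $3m$ elsewhere.

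The first $2\kappa$ labels are the pairs $(i,0)$ and $(i,1)$, for $1\le i\le\kappa$. In tile $t$, the label $(i,X_{t,i})$ is allowed exactly on $A_i$, and $(i,1-X_{t,i})$ is allowed nowhere. If $k$ is even, we add one label that is allowed nowhere. The last label, $\star$, is allowed exactly outside $A_j$ in every tile.

Label $A_j$ in each tile $t$ by $(j,X_{t,j})$, and all other pixels by $\star$. Counting also the edges between tiles, we get

$$f^*\le r\omega(1+2/\tau).\tag{7}$$

This labeling also shows that $f^*\le m$. Hence a successful output uses only allowed labels.

**Cost of a tile.** We claim that a labeling with only allowed labels cuts at least $\omega$ edges inside every tile. If $(j,X_{t,j})$ does not appear in tile $t$, it cuts at least $(2-3/\tau)\omega$ edges there.

The label $\star$ is forbidden on $A_j$ and is the only label allowed in the extra row. So every column has a cut vertical edge whose lower end is outside $A_j$. This gives $\omega$ edges.

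Now suppose that $(j,X_{t,j})$ does not appear. We find further cut edges with both ends in $A_j$. For $d<D$, the part of $A_j$ in band $d$ is a disjoint union of aligned $s_d\times s_d$ squares, of total width $\omega(1-1/\tau)^d$. To each such square $Q$, assign its horizontal edges and the vertical edges with upper end in $Q$ and lower end in $A_j$. No edge is assigned twice.

If every row of $Q$ contains a cut edge, then at least $s_d$ assigned edges are cut. Otherwise, some row of $Q$ has a constant label $(i,X_{t,i})$, with $i\ne j$. Consider a column $u$ of $Q$ with $a_d(u)\in K_i\setminus K_j$. The pixel just below $Q$ in this column lies in $A_j$ but not in $A_i$. So an assigned edge between the constant row and that pixel is cut. The digit $a_d$ is uniform over the columns of $Q$. By Eq. 6, in both cases at least $(s_d/\tau)(1-2/\tau)$ assigned edges are cut.

Summing over all squares, and using $(1-1/\tau)^D\le1/\tau$, the number of further cut edges is at least

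$$\omega\Big(1-\frac2\tau\Big)\sum_{d<D}\frac1\tau\Big(1-\frac1\tau\Big)^d\ge\omega\Big(1-\frac2\tau\Big)\Big(1-\frac1\tau\Big)\ge\omega\Big(1-\frac3\tau\Big).$$

This proves the claim.

Suppose a successful output uses $(j,X_{t,j})$ in a fraction $\varphi$ of the tiles. The claim and Eq. 7 give

$$2-3/\tau-\varphi\le(2-\varepsilon)(1+2/\tau),$$

so $\varphi\ge\varepsilon-7/\tau\ge\varepsilon/2$. The output never uses $(j,1-X_{t,j})$ in tile $t$. It therefore reveals the positions and values of at least $\varepsilon r/2$ entries in column $j$ of $X$.

**Counting.** Suppose the algorithm uses $M$ bits. Fix its random choices so that it succeeds on at least half of the pairs $(X,j)$. Call $X$ *good* if it succeeds for at least $\kappa/4$ values of $j$. At least a third of all matrices are good.

The memory just before $\star$ arrives depends only on $X$, and the output depends only on that memory and $j$. For a good $X$, the memory and the set of successful indices thus determine at least $\varepsilon r\kappa/8$ entries of $X$. It follows that

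$$\tfrac13\,2^{r\kappa}\le2^M\cdot2^\kappa\cdot2^{r\kappa(1-\varepsilon/8)}.$$

Since $r\ge32/\varepsilon$ and $\kappa\ge2$, we get $M\ge\varepsilon r\kappa/8-\kappa-2\ge\varepsilon r\kappa/16$.

Finally, $\kappa\ge k/3$ and $n\le4\tau s_0^2r$. Here $s_0=(bL)^D$, where $\tau,L,D$ depend only on $\varepsilon$, and $b=O_\varepsilon(\log k)$. Hence $M\ge nk/(\log_2k)^\gamma$ for a suitable $\gamma=\gamma(\varepsilon)$. □

## 5. Conclusions

For Potts energy with bounded weight ratio, one sweep and linear memory suffice for a constant approximation factor. The best factor achievable in this setting with unlimited time lies between 2 and 3. We have not determined its exact value, nor whether the factor of 4 can be improved in polynomial time.

For unbounded weight ratio, our constant factor in near-linear memory uses a second sweep. It remains open whether one sweep suffices in that case.
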